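# A Short Proof of a Convergence Criterion for Stationary Inclusions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inclusion $-u\in N_K(Au+f)$ in a real Hilbert space $X$, where $K$ is nonempty, closed and convex, $A$ is strongly monotone and Lipschitz continuous, and $f\in X$. Sofonea and Tarzia characterized the sequences that converge to its solution $u$. We give a simpler proof of their theorem, with the same hypotheses and conclusion. The inequality that defines $u$ is rearranged in two ways, and each rearrangement yields one implication. Once $u$ is given, the argument needs no projection, no auxiliary sequence in $K$, no uniform bound and no Lipschitz estimate. It therefore also applies in a real normed space with an arbitrary set of constraints in the dual, provided that a solution $u$ exists and that $A$ is continuous at $u$ and satisfies a monotonicity-type condition there.

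**Keywords:** stationary inclusion; convergence criterion; normal cone; strongly monotone operator; inverse variational inequality

**MSC:** 47J22; 47J20; 49J40; 49K40

## 1. Introduction

Perturbation, penalization and discretization of a nonlinear problem all produce sequences that are expected to approach its solution. A convergence criterion treats these sequences together, by giving a condition on the data that holds exactly for the sequences tending to the solution. Such criteria are available for elliptic variational inequalities [1] and hemivariational inequalities [2].

The present paper concerns the inclusion

$$-u\in N_K(Au+f), \tag{1}$$

where $K$ is a nonempty closed convex subset of a real Hilbert space $X$, $N_K$ is its normal cone, $A:X\to X$ is strongly monotone and Lipschitz continuous, and $f\in X$. Its solvability and its use in contact mechanics are treated in [3]. Problems of this form are also called inverse variational inequalities. Under that name, their well-posedness in finite dimension was studied in [4], and error bounds for more general versions were obtained in [5,6].

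The convergence criterion for (1) is due to Sofonea and Tarzia ([7], Theorem 2), and theirs is the only earlier proof known to us. For necessity, they split the relevant inner product into three terms, which they control using the inclusion, a uniform bound on the sequence and the Lipschitz constant of $A$. For sufficiency, they build two auxiliary sequences by projecting on $K$, test two inequalities, add them and apply strong monotonicity.

Our aim is to show that both implications can be read directly from the inequality that defines $u$, with the test element left free. We retain from [7] the test at $Au+f$ and the final use of strong monotonicity, a classical device for variational inequalities [8]. The uniform bound, the Lipschitz estimates, the projection and the two auxiliary sequences are all removed.

Section 2 fixes the assumptions and notation. Section 3 contains the criterion, Theorem 2, and its proof. Section 4 records what the same proof gives in normed spaces, and Section 5 concludes the paper.

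## 2. Preliminaries

In Sections 2 and 3, $X$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Limits are taken as $n\to\infty$, and $d(x,K)=\inf_{v\in K}\|x-v\|$. The hypotheses are those of [7]:

$$K\subset X \text{ is nonempty, closed and convex.} \tag{2}$$

$$\begin{cases} A:X\to X \text{ and there are } m_A,L_A>0 \text{ such that, for all } x,y\in X,\\ \text{(a)}\quad (Ax-Ay,x-y)\ge m_A\|x-y\|^2,\\ \text{(b)}\quad \|Ax-Ay\|\le L_A\|x-y\|. \end{cases} \tag{3}$$

$$f\in X. \tag{4}$$

By the definition of the normal cone, $u$ solves (1) if and only if

$$Au+f\in K,\qquad (v-(Au+f),u)\ge 0\quad\forall\,v\in K. \tag{5}$$

The following known result [3] allows us to speak of *the* solution. It plays no other role below.

**Theorem 1.** *Under assumptions (2)–(4), inclusion (1) has exactly one solution $u\in X$.*

This result is quoted without proof in [7]. For completeness, we verify it by the standard projection and contraction argument (cf. [8]).

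**Proof.** The projection $P_Kx$ is the unique $p\in K$ such that $(x-p,v-p)\le0$ for all $v\in K$, and $I-P_K$ is nonexpansive [9]. Put $\mu=L_A^2/m_A$ and $Bx=Ax+f-\mu x$. Then (5) says that $Au+f=P_KBu$, that is, $u=\mu^{-1}(P_K-I)Bu$. By (3),

$$\|Bx-By\|^2\le(L_A^2-2\mu m_A+\mu^2)\|x-y\|^2=(\mu^2-L_A^2)\|x-y\|^2 .$$

Hence $\mu^{-1}(P_K-I)B$ is a contraction on $X$, and it has exactly one fixed point. □

## 3. The Convergence Criterion

Let $u$ be the solution of (1) and let $\{u_n\}$ be any sequence in $X$. The criterion compares two statements:

$$u_n\to u\quad\text{in } X. \tag{6}$$

$$\begin{cases}\text{There are numbers } \varepsilon_n\ge0 \text{ with } \varepsilon_n\to0 \text{ such that, for all } n\in\mathbb N,\\ \text{(a)}\quad d(Au_n+f,K)\le\varepsilon_n,\\ \text{(b)}\quad (Au_n+f-v,u_n)\le\varepsilon_n(\|v\|+1)\quad\forall\,v\in K.\end{cases} \tag{7}$$

**Theorem 2** (Sofonea and Tarzia [7])**.** *Under assumptions (2)–(4), statement (6) holds if and only if statement (7) holds.*

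**Proof.** Write $\sigma=Au+f\in K$ and $\sigma_n=Au_n+f$. For all $v\in K$ and $n\in\mathbb N$,

$$(\sigma_n-v,u_n)\le(\sigma_n,u_n)-(\sigma,u)+(v,u-u_n), \tag{8}$$

$$(\sigma_n-\sigma,u_n-u)\le(\sigma_n-\sigma,u_n)+(v-\sigma_n,u). \tag{9}$$

Indeed, in both lines the right side minus the left side equals $(v-\sigma,u)$, which is nonnegative by (5).

Suppose (6) holds. By the continuity of $A$ and of the inner product,

$$\varepsilon_n:=\|\sigma_n-\sigma\|+|(\sigma_n,u_n)-(\sigma,u)|+\|u_n-u\|\to0 .$$

Then (7)(a) holds because $\sigma\in K$, and (7)(b) holds because the right side of (8) is at most $\varepsilon_n+\varepsilon_n\|v\|$.

Suppose (7) holds. By (7)(b) at the point $\sigma\in K$, the right side of (9) is at most $\varepsilon_n(\|\sigma\|+1)+\|u\|\,\|v-\sigma_n\|$. Taking the infimum over $v\in K$ and using (7)(a) and (3)(a), we get

$$m_A\|u_n-u\|^2\le(\sigma_n-\sigma,u_n-u)\le\varepsilon_n\big(\|\sigma\|+1+\|u\|\big)\to0, \tag{10}$$

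which gives (6). □

Two observations explain why the intermediate steps of [7] are not needed.

First, the left side of (7)(b) is an affine function of $v$, and the weight $\|v\|+1$ is exactly what absorbs a small change in its slope and constant term. Necessity thus requires only that these two coefficients converge, which is a matter of continuity. This replaces the estimates (20)–(23) of [7]. A scalar difference is absorbed into $\varepsilon_n$ in a similar way in [1], for the convex functional of a variational inequality.

Second, the element $v$ occurs in only one term of (9). Minimizing the bound on that term produces $d(\sigma_n,K)$ by its very definition, so no point of $K$ near $\sigma_n$ has to be constructed. This replaces (26)–(28) of [7] and the subsequent addition of two tested inequalities. The resulting bound (10) is implicit in inequality (30) of that paper.

## 4. An Extension to Normed Spaces

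In the conclusions of [7], the authors ask whether the assumption on $A$ can be relaxed. The proof of Theorem 2 uses neither the completeness of $X$ nor the convexity or closedness of $K$, and it uses the inner product only as a bounded bilinear form. This gives one such relaxation, in which the existence of a solution becomes a hypothesis.

Let $X$ now be a real normed space with dual $X^*$ and duality pairing $\langle\cdot,\cdot\rangle$. Let $K\subset X^*$, $A:X\to X^*$ and $f\in X^*$, and measure the distance to $K$ in the norm of $X^*$. We assume that an element $u\in X$ is given such that

$$Au+f\in K,\qquad\langle v-(Au+f),u\rangle\ge0\quad\forall\,v\in K, \tag{11}$$

$$\begin{cases}\text{(a)}\quad A \text{ is continuous at } u \text{ for the norm topologies},\\ \text{(b)}\quad \text{every sequence } \{x_n\}\subset X \text{ with } \limsup\,\langle Ax_n-Au,x_n-u\rangle\le0\\ \qquad\ \text{converges in norm to } u.\end{cases} \tag{12}$$

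Condition (12)(b) is a one-point variant of the classical $(S)_+$ property [10], without the premise of weak convergence. Strong monotonicity implies it.

**Theorem 3.** *Assume (11) and (12). A sequence $\{u_n\}\subset X$ converges to $u$ if and only if there are numbers $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ such that, for all $n\in\mathbb N$,*

$$d(Au_n+f,K)\le\varepsilon_n,\qquad\langle Au_n+f-v,u_n\rangle\le\varepsilon_n(\|v\|_{X^*}+1)\quad\forall\,v\in K.$$

**Proof.** Define $\sigma$ and $\sigma_n$ as before. By (11), inequalities (8) and (9) hold with the pairing in place of the inner product.

If $u_n\to u$, then (12)(a) gives

$$\varepsilon_n:=\|\sigma_n-\sigma\|_{X^*}+|\langle\sigma_n,u_n\rangle-\langle\sigma,u\rangle|+\|u_n-u\|_X\to0,$$

and the two required bounds follow from $\sigma\in K$ and (8).

Conversely, if the two bounds hold, taking the infimum over $v\in K$ in (9) gives

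$$\langle Au_n-Au,u_n-u\rangle\le\varepsilon_n\big(\|\sigma\|_{X^*}+1+\|u\|_X\big)\to0 .$$

Hence $u_n\to u$ by (12)(b). □

**Example 1.** *Take $X=X^*=\mathbb R$, $K=[1,2)\cup\{3\}$, $Ax=x^3$ and $f=0$. Then $u=1$ satisfies (11). Condition (12) holds because $A$ is continuous and $(x^3-1)(x-1)\ge\frac34(x-1)^2$. Thus Theorem 3 applies, although $K$ is neither closed nor convex and $A$ is neither strongly monotone nor Lipschitz continuous on $\mathbb R$.*

## 5. Conclusions

We have proved the criterion of Sofonea and Tarzia, under its original hypotheses, from the two rearrangements (8) and (9) of the inequality satisfied by the solution. The completeness of $X$, the closedness and convexity of $K$, and the Lipschitz bound on $A$ serve to produce that solution. Once it is given, the criterion needs only the two properties (12) of the operator at that point. It is natural to ask whether similar rearrangements shorten the proofs of convergence criteria for time-dependent problems, which we have not considered here.
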